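# Sharp Conditions for Asymptotic Normality in Hazard Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazard regression (HARE) fits the conditional log-hazard function by maximum likelihood in a sum of tensor product spline spaces. Truong and Stone (1996) proved that its estimates are asymptotically normal in saturated models whose dimension is somewhat below the square root of the sample size $n$. We treat every hierarchical model, assume only that the log-hazard function is continuous, and determine how many knots can be used. Let $K$ be the number of knot intervals per variable and $d$ the largest number of variables in a component. For a regular random design, the log-hazard and hazard estimates, safeguarded against nonexistence, are asymptotically normal if and only if $K^d=o(n)$. Suppose in addition that $d\ge2$, the splines have positive degree, and every component of order $d$ involves time. Then the cumulative hazard and survival estimates are asymptotically normal at all points if and only if $K^{d+1}=o(n)$. The obstruction is a second-order bias, which is given explicitly.

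*Key words and phrases.* Asymptotic normality; Functional ANOVA; Second-order bias; Stability; Survival function; Tensor product splines.

## 1 Introduction

Let $T$ be a survival time, $C$ a censoring time and $X$ a vector of $M\ge0$ covariates, with $T$ and $C$ conditionally independent given $X$. We observe $X$, $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. Write $\lambda(t|x)$ for the conditional hazard function of $T$, and set
$$\phi=\log\lambda,\qquad H(t|x)=\int_0^t\lambda(u|x)\,du,\qquad S=e^{-H},\qquad f=\lambda S .$$

HARE [Kooperberg, Stone and Truong (1995a)] models $\phi$ as a sum of components, each depending on at most $d$ of the variables $t,x_1,\dots,x_M$. The components are fitted by splines with $K$ knot intervals per variable, so the model has dimension $I$ of order $K^d$. Rates of convergence in $L_2$ were obtained by Kooperberg, Stone and Truong (1995b); see also Huang and Su (2021). Theorem 3 of Truong and Stone (1996) states that the estimates of $\phi,\lambda,H,S$ and $f$ are asymptotically normal. It requires a saturated model ($d=M+1$), smoothness of order $p>d/2$, and $I^2=o(n^{1-\epsilon})$. Unsaturated models were left open.

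Weaker growth conditions are known in neighboring problems. For least squares with tensor product splines, Huang (2003) needs only $I\log n=o(n)$; see also Belloni et al. (2015) and Chen and Christensen (2015). For general regression M-estimates with local bases, Cattaneo, Feng and Shigida (2024) obtain uniform rates and expansions. Up to logarithms, they need $I^2=o(n)$ for smooth splines and $I=o(n)$ for discontinuous piecewise polynomials. Their framework covers neither unsaturated models nor the hazard likelihood. Hiabu et al. (2021) prove normality of kernel estimates of a hazard that is a product of univariate factors. For exponential families of growing dimension, Portnoy (1988) showed that $I^2=o(n)$ cannot be weakened in general.

The present paper replaces the growth condition of Truong and Stone by conditions that are necessary as well as sufficient, and it does so for saturated and unsaturated models together. In a saturated model with covariates, the condition is $I=o(n)$ for $\phi$ and $\lambda$, with no logarithmic factor. It is $I^{1+1/d}=o(n)$ for $H$ and $S$. Between these thresholds the hazard estimate is asymptotically normal at every point, yet the usual confidence interval for its integral can have coverage tending to zero. Throughout, the knots are nonadaptive, the form of the model is correct, and the limit theorems are pointwise.

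The proofs use two established devices. One is conjugation by exponential weights [Combes and Thomas (1973)], which serves the same purpose here as the decay estimates of de Boor (1976). The other is stability under replacement of one observation [Bousquet and Elisseeff (2002)]. The exponential tilt in Lemma 4 is in the spirit of Chatterjee (2007) and Feldman and Vondrák (2018), and Lemma 6 adapts the second-moment argument of the latter paper. Combining the two devices gives bounds at a single point without first proving uniform consistency.

Section 2 states the results, of which Theorems 3 and 4 are the main ones. Theorems 1–4 are proved in Sections 3–6.

## 2 Statements of results

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le cb$ for all large $n$ and some constant $c$. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$. The letter $c$ denotes positive constants that may change from line to line.

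### 2.1 Expected log-likelihood function

Let $z=(z_0,\dots,z_M)=(t,x)$ range over $\mathcal Z=[0,1]^{M+1}$. Let $\mathcal A$ be a collection of subsets of $\{0,\dots,M\}$ that contains $\{0\}$ and is hierarchical, that is, closed under taking subsets. Set
$$d=\max_{s\in\mathcal A}|s|,\qquad r=\max_{s\in\mathcal A}|s\setminus\{0\}| .$$
Thus $r=d-1$ when every component of order $d$ involves time, as in the saturated model. Otherwise $r=d$, as in the additive proportional hazards model.

**Condition 1** *The function $\phi$ is continuous on $\mathcal Z$ and has the form $\sum_{s\in\mathcal A}\phi_s(z_s)$, where $z_s=(z_v)_{v\in s}$.*

**Condition 2** *$C\le1$ almost surely, and $\inf_xP(C=1\mid x)>0$.*

The subjects $(X_i,T_i,C_i)$, $1\le i\le n$, are independent and share the conditional distribution of $(T,C)$ given $X$. The $X_i$ need not be identically distributed and may be nonrandom. Let $Q$ be the average of their distributions. Define measures on $\mathcal Z$ by
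$$\int\eta\,d\nu_n=\frac1n\sum_i\int_0^{Y_i}\eta(u,X_i)\,du,\qquad d\nu=P(Y\ge t\mid x)\,dt\,Q(dx).$$
Then $E\nu_n=\nu$, and $P(Y\ge t\mid x)$ is bounded away from zero. The log-likelihood and its expectation are
$$\ell(g)=\sum_i\delta_i\,g(Y_i,X_i)-n\int e^g\,d\nu_n,\qquad \Lambda(g)=n\int(g\lambda-e^g)\,d\nu .$$

### 2.2 Polynomial splines and their tensor products

Divide $[0,1]$ into $K=K_n$ knot intervals of equal length, and call a product of knot intervals a *cell*. Fix integers $m>q\ge-1$. Consider the splines that have degree at most $m$ on each interval and $q$ continuous derivatives, with no continuity required if $q=-1$. Let $G_s$ be their tensor product in the variables $z_s$, and set $G=\sum_{s\in\mathcal A}G_s$. Its dimension is $I\asymp K^d$. Put
$$\mu=n/K^d,\qquad \sigma=(K^r/n)^{1/2}.$$

**Condition 3** *Uniformly, $Q(\Delta)\lesssim K^{-M}$ for cells $\Delta$ of $[0,1]^M$, and $\int g^2\,dQ\gtrsim\int g^2\,dx$ for $g\in G_{\{1,\dots,M\}}$.*

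This follows from Condition 3 of Truong and Stone for fixed designs. It also holds for a *random design*, by which we mean independent $X_i$ with a common density bounded away from zero and infinity.

**Condition 4** *$K\to\infty$, $K^d=O(n)$ and $K^r\log n=o(n)$.*

REMARK. If $r=d-1$, the last requirement follows from the other two. If $r=d$, it is a real restriction, but little can be gained by relaxing it for random designs. When $\mu$ is below a small multiple of $\log K$, the proof of Theorem 2(ii) shows that, with probability tending to one, some B-spline vanishes at every $X_i$. The data then do not determine the estimate.

### 2.3 Spline approximation

Set $\rho=\inf_{g\in G}\|g-\phi\|_\infty$. Condition 1 gives $\rho\to0$. If $\phi$ is Hölder smooth of order $p\le m+1$, then $\rho\lesssim K^{-p}$ [Schumaker (1981), Chapter 12]. Let $\phi^*$ maximize $\Lambda$ over $G$, and let $\lambda^*,H^*,S^*,f^*$ be the functions derived from it.

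**Theorem 1** *Under Conditions 1–4, $\phi^*$ exists for large $n$, and each of $\phi^*-\phi$, $\lambda^*-\lambda$, $H^*-H$, $S^*-S$ and $f^*-f$ is uniformly $O(\rho)$.*

### 2.4 Maximum likelihood estimation

When $I$ is close to $n$, the log-likelihood has no maximizer. To cover this range we use a safeguard like the one in Owen (2001). Fix $L>\|\phi\|_\infty$. Let $\exp_L$ be the continuously differentiable function that equals $\exp$ on $[-L,L]$ and is affine on either side. Let $\Psi$ be its antiderivative that equals $\exp$ on $[-L,L]$.

Define $\ell_L$ by replacing $e^g$ with $\Psi(g)$ in $\ell$, and let $\hat\phi$ maximize $\ell_L$ over $G$. The maximizer exists and is unique with probability tending to one. Set
$$\hat\lambda=\exp_L\hat\phi,\qquad \hat H(t|x)=\int_0^t\hat\lambda(u|x)\,du,\qquad \hat S=e^{-\hat H},\qquad \hat f=\hat\lambda\hat S .$$

**Theorem 2** *Under Conditions 1–4 there are positive constants $c_1,c_2$ with the following properties.*

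(i) *If $\mu\ge c_1\log K$, then $\|\hat\phi-\phi^*\|_\infty=O_p(\sqrt{\mu^{-1}\log K})$. Moreover, with probability tending to one, the five estimates are the ordinary maximum likelihood estimates.*

(ii) *If $\mu\le c_2\log K$, then with probability tending to one $\ell$ has no maximizer in $G$.*

Thus the safeguard matters only when $I$ is at least of order $n/\log n$.

### 2.5 Asymptotic distributions of HARE estimates

Choose a basis $(B_j)$ of $G$, and let $\theta^*$ and $\hat\theta$ be the coefficient vectors of $\phi^*$ and $\hat\phi$. The expected and observed information matrices $\mathbf I^*$ and $\hat{\mathbf I}$ have entries $n\int B_jB_k\lambda^*d\nu$ and $n\int B_jB_k\exp_L'(\hat\phi)\,d\nu_n$. For a parameter $\omega(\theta)$, set
$$\mathrm{ASD}^2=\nabla\omega(\theta^*)^\top(\mathbf I^*)^{-1}\nabla\omega(\theta^*),\qquad \mathrm{SE}^2=\nabla\omega(\hat\theta)^\top\hat{\mathbf I}^{-1}\nabla\omega(\hat\theta).$$
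Truong and Stone use $\nu$ in place of $\nu_n$ in SE, and our results hold for either choice. Call $\hat\omega=\omega(\hat\theta)$ *asymptotically normal* if $(\hat\omega-\omega(\theta^*))/\mathrm{ASD}$ converges in distribution to $N(0,1)$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(\lambda^*\nu)$, and let $\Pi$ be the orthogonal projection onto $G$. Define the linear term $\xi\in G$ by
$$\langle\xi,g\rangle=\frac1n\sum_i\delta_i\,g(Y_i,X_i)-\int g\lambda^*d\nu_n,\qquad g\in G .$$
Set $V(z)=\operatorname{var}\xi(z)$ and
$$b(t|x)=\frac12\int_0^t\lambda^*(u|x)\,(V-\Pi V)(u,x)\,du. \tag{2.1}$$

**Theorem 3** *Suppose that Conditions 1–4 hold and $K^d=o(n)$. Fix $(t,x)\in\mathcal Z$, with $t>0$ in statements about $H$ and $S$. Then $b(t|x)=O(\mu^{-1})$,*
$$\hat\phi(t|x)-\phi^*(t|x)=\xi(t,x)+O_p(\mu^{-1}), \tag{2.2}$$
$$\hat H(t|x)-H^*(t|x)=\int_0^t(\lambda^*\xi)(u,x)\,du+b(t|x)+O_p\big(\sigma\mu^{-1/2}+\mu^{-3/2}+\mu^{-1}K^{(r-d)/4}\big), \tag{2.3}$$
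*and the following statements hold.*

(i) *$\hat\phi(t|x)$ and $\hat\lambda(t|x)$ are asymptotically normal, with $\mathrm{ASD}\asymp\mu^{-1/2}$. The same is true of $\hat f(t|x)$, provided that some component of order $d$ involves time or that $H(t|x)\ne1$.*

(ii) *$\hat H(t|x)$ and $\hat S(t|x)$ have $\mathrm{ASD}\asymp\sigma$. They are asymptotically normal if $r=0$, if $r=d$, or if $K^{d+1}=o(n)$.*

(iii) *$\mathrm{SE}/\mathrm{ASD}\to1$ in probability for all five estimates, with the same proviso for $\hat f$.*

The next result shows that the growth conditions cannot be weakened.

**Theorem 4** *Suppose that Conditions 1–4 hold.*

(i) *If the design is random and $K^d/n\not\to0$, then there is no point at which $\hat\phi$ or $\hat\lambda$ is asymptotically normal.*

(ii) *Let $m\ge1$, $r=d-1\ge1$, $K^d=o(n)$ and $t>0$. If $K^{d+1}/n\not\to0$, then for almost every $x$ neither $\hat H(t|x)$ nor $\hat S(t|x)$ is asymptotically normal. If $K^{d+1}/n\to\infty$, then for every $c>0$ the probability that $\hat H(t|x)\pm c\,\mathrm{SE}$ covers $H^*(t|x)$ tends to zero in measure as a function of $x$.*

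In particular, take a saturated model with a random design, $M\ge1$ and $m\ge1$. Under Conditions 1–4, the conclusion of Theorem 3 of Truong and Stone holds if and only if $K^{M+2}=o(n)$. By Theorem 2, the estimates near this threshold are the ordinary maximum likelihood estimates.

EXAMPLE. Let $M=1$, $\phi=0$, $C=1$ and $X$ be uniform, and fit the saturated model with $m=1$, $q=-1$. The kernel of $\Pi$ is a product of a time factor and a covariate factor. On the diagonal the covariate factor is $K(1+3y^2)$, where $y\in[-1,1]$ is the position in the knot interval, and its projection is $2K$. The diagonal of the time factor and its projection both integrate over $[0,t]$ to $2K(e^t-1)(1+o(1))$. At $x=0$ we therefore have, to first order, $b=2K^2(e^t-1)/n$ and $\mathrm{ASD}^2=4K(e^t-1)/n$. If $K^3/n\to\gamma$, the standardized $\hat H(t|0)$ has the limit $N(\sqrt{\gamma(e^t-1)},1)$.

The limits may be centered at the true functions when $\rho=o(\mathrm{ASD})$. For $\phi$ and $\lambda$, a suitable $K$ now exists for every smoothness $p>0$, compared with $p>d/2$ previously. For $H$ and $S$ in the saturated model, one exists for every $p>1$, compared with $p>(d+1)/2$. Linear splines, which can exploit $p=2$, therefore suffice in every dimension.

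The expansion (2.3) also yields a bias correction. Take a random design, $r=d-1$ and $n$ even, and compute $\hat H_1,\hat H_2$ from the two halves of the sample with the same $K$. Their linear terms average to that of $\hat H$, and each has bias term exactly $2b$. Hence (2.3) holds for $2\hat H-(\hat H_1+\hat H_2)/2$ with $b$ removed. This estimate is asymptotically normal, with the same ASD, whenever $K^{d+1/2}=o(n)$. The correction is that of Quenouille (1949); for jackknife corrections with many parameters, see Cattaneo, Jansson and Ma (2019) and Lin et al. (2024).

## 3 Proof of Theorem 1

Conditions 1–4 are in force from now on. Let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm, and set
$$|\eta|_x=\Big(\int_0^1\eta(u,x)^2du\Big)^{1/2},\qquad \|\eta\|_*=\sup_x|\eta|_x .$$
Call a function $w$ *admissible* if $e^{-L}\le w\le e^L$. Every divided difference of $\exp_L$ is admissible.

The tensor product B-splines $B_{s,j}$ of $G_s$ are nonnegative and sum to one. Each is supported on at most $m+1$ adjacent intervals in each of its variables. Those that do not vanish on a given cell form a basis of the polynomial pieces on that cell, and after rescaling only finitely many such bases occur. Hence, if $g=\sum_j\theta_jB_{s,j}$ and $\Delta$ is a cell of $[0,1]^s$ in the support of $B_{s,j}$,
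$$\theta_j^2+\sup_\Delta g^2\lesssim K^{|s|}\int_\Delta g^2 . \tag{3.1}$$

Each $g\in G$ has an orthogonal decomposition $g=\sum_{s\in\mathcal A}g_s$, in which $g_s\in G_s$ integrates to zero over each of its variables. The components are signed sums of averages of $g$, so $\|g_s\|_\infty\lesssim\|g\|_\infty$ and $\|g_s\|_*\lesssim\|g\|_*$. By (3.1) and Condition 3,
$$\|g\|_\infty\lesssim K^{d/2}\|g\|_2,\qquad \|g\|_*\lesssim K^{r/2}\|g\|_2,\qquad \int g^2d\nu\asymp\|g\|_2^2,\qquad g\in G. \tag{3.2}$$

The first lemma localizes the inner product. It has a *point case*, $\mathcal V=\{0,\dots,M\}$, and a *line case*, $\mathcal V=\{1,\dots,M\}$.

**Lemma 1** *Let $\Delta$ be a cell of $[0,1]^{\mathcal V}$. There are a function $\chi$ of $z_{\mathcal V}$ with $1\le\chi\lesssim K^d$, a norm $[\cdot]$ on $G$ and a linear map $D:G\to G$ such that, uniformly in $\Delta$, $g\in G$ and admissible $w$:*

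(i) *$\int\chi\,d\nu\lesssim1$ and $\int\chi g^2d\nu\lesssim[g]^2$;*

(ii) *$|Dg|\lesssim\chi\|g\|_\infty$ and $\int(Dg)^2\chi^{-1}d\nu\lesssim[g]^2$;*

(iii) *$\int g\,(Dg)\,w\,d\nu\gtrsim[g]^2$;*

(iv) *$\sup_\Delta|g|\lesssim[g]\lesssim\|g\|_\infty$ in the point case, and $\sup_{x\in\Delta}|g|_x\lesssim[g]\lesssim\|g\|_*$ in the line case.*

**Proof.** Choose $z^\circ\in\Delta$ and $\kappa\in(0,1]$. For $v\in\mathcal V$, let $\chi_v$ be the probability density on $[0,1]$ proportional to $\exp(-\kappa K|z_v-z_v^\circ|)$. Let $U$ range over the members of $\mathcal A$ contained in $\mathcal V$, and set
$$\chi_U=\prod_{v\in U}\chi_v,\qquad g^U=\sum_{s\supseteq U}g_s,\qquad [g]_U^2=\int\chi_U(g^U)^2dz=\sum_{s\supseteq U}\int\chi_Ug_s^2\,dz .$$
The last equality holds because two different sets containing $U$ differ in a variable outside $U$. Put $\chi=\sum_U\chi_U$ and $[g]^2=\sum_U[g]_U^2$. Until $\kappa$ is fixed, no constant depends on it.

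On any cell of $\mathcal Z$, the function $\chi_U$ varies by a bounded factor, and the $\nu$-measure of the cell is $O(K^{-M-1})$. So (3.1) gives, for every $s\in\mathcal A$,
$$\int\chi_Ug_s^2\,d\nu\lesssim\int\chi_Ug_s^2\,dz=\int\chi_{U\cap s}\,g_s^2\,dz\le[g]_{U\cap s}^2 . \tag{3.3}$$
The same cell bound gives $\int\chi_U\,d\nu\lesssim1$. This proves (i).

Write $g_s=\sum_j\theta_{s,j}B_{s,j}$. For $s\supseteq U$, let $\chi_{U,s,j}$ be the value of $\chi_U$ at a fixed point of the support of $B_{s,j}$. Summing over $s\supseteq U$ and $j$, define
$$D_Ug=\sum\chi_{U,s,j}\,\theta_{s,j}B_{s,j},\qquad \tilde D_Ug=\sum\chi_{U,s,j}^{1/2}\,\theta_{s,j}B_{s,j},\qquad \bar g^U=\sum|\theta_{s,j}|B_{s,j}.$$
These functions belong to $G$. Since $\chi_U$ varies by a factor $1+O(\kappa)$ on each support,
$$|D_Ug-\chi_Ug^U|\lesssim\kappa\chi_U\bar g^U,\qquad |\tilde D_Ug-\chi_U^{1/2}g^U|\lesssim\kappa\chi_U^{1/2}\bar g^U .$$
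By (3.1), $\bar g^U\lesssim\|g\|_\infty$, and the integral of $\chi_U(\bar g^U)^2$ against $\nu$ or Lebesgue measure is $O([g]_U^2)$. Thus (ii) holds for each $D_U$.

Applying (3.2) to $\tilde D_Ug$, we get
$$\Big(\int\chi_U(g^U)^2d\nu\Big)^{1/2}\ge c\|\tilde D_Ug\|_2-O(\kappa)[g]_U\ge(c-O(\kappa))[g]_U .$$
We can therefore fix $\kappa$ so small that $\int g^U(D_Ug)\,w\,d\nu\gtrsim[g]_U^2$. If $s\not\supseteq U$, then $U\cap s$ is a proper subset of $U$, and (3.3) gives $|\int g_s(D_Ug)\,w\,d\nu|\lesssim[g]_U[g]_{U\cap s}$. Consequently
$$\int g\,(D_Ug)\,w\,d\nu\ge c[g]_U^2-c^{-1}\sum_{U'\subsetneq U}[g]_{U'}^2 .$$
Then (ii) and (iii) hold for $D=\sum_U\varepsilon^{|U|}D_U$, where $\varepsilon$ is a small constant.

The upper bounds in (iv) hold because each $\chi_U$ is a probability density. For the lower bounds, apply (3.1) to $g_s$ in the variables $s\cap\mathcal V$, and use $\chi_v\asymp K$ on the $v$th side of $\Delta$. ∎

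**Lemma 2** *Let $w$ be admissible, and let $\Pi_w$ be the projection onto $G$ in $L_2(w\nu)$. Then $\|\Pi_w\eta\|_\infty\lesssim\|\eta\|_\infty$. Moreover, suppose that $v\in G$ satisfies $|\int vg\,w\,d\nu|\lesssim[g]$ on $G$ for one of the norms in Lemma 1. Then $\int v^2\chi^{-1}d\nu\lesssim1$.*

**Proof.** For $g=\Pi_w\eta$, Lemma 1 and the Schwarz inequality give
$$[g]^2\lesssim\int\eta\,(Dg)\,w\,d\nu\lesssim[g]\Big(\int\chi\eta^2d\nu\Big)^{1/2}.$$
The first claim follows from (i) and (iv) in the point case. For the second, take $\eta=v/\chi$. Then
$$\int v^2\chi^{-1}w\,d\nu=\int v\,(\Pi_w\eta)\,w\,d\nu\lesssim[\Pi_w\eta]\lesssim\Big(\int v^2\chi^{-1}d\nu\Big)^{1/2}.\qquad∎$$

By (3.2), $E\ell_L$ is strongly concave on $G$. Its maximizer $\tilde\phi$ satisfies $\int g(\exp_L\tilde\phi-\exp_L\phi)\,d\nu=0$ for $g\in G$. Thus $\tilde\phi=\Pi_w\phi$, where $w$ is a divided difference of $\exp_L$, and Lemma 2 gives $\|\tilde\phi-\phi\|_\infty\lesssim\rho$.

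For large $n$, therefore, $\|\tilde\phi\|_\infty\le L-c$. So $\tilde\phi$ is a stationary point of the strictly concave function $\Lambda$, and $\tilde\phi=\phi^*$. The other four bounds follow because $\exp$ is Lipschitz on bounded sets. This proves Theorem 1.

## 4 Proof of Theorem 2

Let $O_i=(Y_i,\delta_i,X_i)$ have distribution $P_i$. Let $P_n$ be the empirical distribution of the $O_i$, and set $\bar P=n^{-1}\sum_iP_i$. For $o=(y,\delta,x)$ and $h,g\in G$, put
$$\psi(o;h,g)=\delta g(y,x)-\int_0^y\{g\exp_L(\phi^*+h)\}(u,x)\,du .$$

We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1] in the following form. Suppose that independent positive semidefinite $I\times I$ matrices have norm at most $R$, and that their sum has the identity as its mean. Then, for $0<\varepsilon<1$, the sum is within $\varepsilon$ of the identity except with probability $2I\exp(-\varepsilon^2/(3R))$.

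By (3.2), this applies with $R\lesssim\sigma^2$ to the forms $g\mapsto n^{-1}\int_0^{Y_i}(g^2\lambda^*)(u,X_i)\,du$. Hence
$$P\Big(\sup_{g\in G,\ \|g\|=1}\Big|\int g^2\lambda^*d\nu_n-1\Big|>\varepsilon\Big)\le2I\exp(-c\varepsilon^2/\sigma^2). \tag{4.1}$$
Let $\mathcal E$ be the event that this supremum is at most $1/2$. By Condition 4, $P(\mathcal E^c)\le\exp(-c_0/\sigma^2)$ for a constant $c_0>0$. Call a quantity *negligible* if it is smaller in order than every power of $1/n$. Thus $P(\mathcal E^c)$ is negligible.

On $\mathcal E$ the function $\ell_L$ is strongly concave. There we set $h=\hat\phi-\phi^*$, so that $P_n\psi(h,g)=0$ for $g\in G$. Off $\mathcal E$ we set $h=0$. Strong concavity gives $\|h\|^2\lesssim P_n\psi(0,h)\lesssim\|h\|_\infty$, so $\|h\|_\infty\lesssim K^d\lesssim n$ always. Put
$$\vartheta=K^{(r-d)/2}=\sigma\sqrt\mu\le1,\qquad \Theta=\max(1,\vartheta\|h\|_*).$$
Primes will denote quantities computed from a second sample.

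**Lemma 3** *If two samples in $\mathcal E$ differ in one observation, then $\|h'-h\|_\infty\lesssim\Theta/\mu$ and $\|h'-h\|_*\lesssim\Theta\vartheta/\mu$.*

**Proof.** Subtracting the two score equations gives, for an admissible $w$,
$$\int(h'-h)\,g\,w\,d\nu_n'=(P_n'-P_n)\psi(h,g),\qquad g\in G. \tag{4.2}$$
By (3.2), $|\psi(o;h,g)|\lesssim\|g\|_\infty+\|h\|_*\|g\|_*\lesssim\Theta K^{d/2}\|g\|$. Taking $g=h'-h$ gives $\|h'-h\|\lesssim\Theta K^{d/2}/n$. Now apply (3.2) again. ∎

Fix a norm from Lemma 1. Set $\beta=1/\mu$ in the point case and $\beta=\vartheta/\mu$ in the line case, so that $\sigma^2\le\beta\le1/\mu$.

**Lemma 4** *Suppose that $\beta\to0$. There are constants $\alpha,c_3>0$ such that the following holds for every fixed $A\ge1$ and all large $n$, uniformly in the cell. If*
$$F=[h]^2/\Theta^2,\qquad W=\exp\{\alpha(F\wedge A)/(A\beta)\},$$
*then $E(WF)\le c_3\mu^{-1}EW$ and $EW\le2\exp\{2\alpha c_3/(A\mu\beta)\}$.*

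**Proof.** Take $\alpha\le\min(1,c_0/2)$. The implied constants below do not depend on $\alpha$ or $A$. Set $\Phi(o)=W\Theta^{-2}\psi(o;h,Dh)$. Every variable in this proof is bounded by $e^{\alpha/\beta}$ times a power of $n$, so samples outside $\mathcal E$ contribute negligibly.

On $\mathcal E$ we have $P_n\Phi=0$. By the equation for $\phi^*$ and Lemma 1(iii),
$$-\bar P\psi(h,Dh)=\int(Dh)\{\exp_L(\phi^*+h)-\exp_L\phi^*\}\,d\nu\gtrsim[h]^2 .$$
Let $(O_i')$ be an independent copy of the sample, and let a superscript $i$ indicate that $O_i$ has been replaced by $O_i'$. Interchanging $O_i$ and $O_i'$ shows that, up to a negligible term,
$$E(WF)\lesssim E(P_n-\bar P)\Phi=\frac1n\sum_iE\{\Phi^i(O_i')-\Phi(O_i')\}. \tag{4.3}$$

Consider two samples in $\mathcal E$ that differ in one observation. By Lemmas 1(iv) and 3, $[h'-h]\lesssim\beta\Theta$ and $|\Theta'/\Theta-1|\lesssim\beta$. Hence $|\sqrt{F'}-\sqrt F|\lesssim\beta(1+\sqrt F)$. Considering $F>4A$ and $F\le4A$ separately, we find
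$$|F'\wedge A-F\wedge A|\lesssim A\beta\{(\sqrt F\wedge1)+\beta\}.$$
The relative change in $W\Theta^{-2}$ is therefore $O(\varepsilon_1)$, where $\varepsilon_1=\alpha(\sqrt F\wedge1)+\beta$.

For $\eta\ge0$, write $\mathcal N\eta(o)=\delta\eta(y,x)+\int_0^y\eta(u,x)\,du$. Then $\bar P\mathcal N\eta\lesssim\int\eta\,d\nu$. We have $|\psi(h,Dh)|\lesssim\mathcal N\{|Dh|(1+|h|)\}$, and Lemmas 1(ii) and 3 give
$$|\psi(h',Dh')-\psi(h,Dh)|\lesssim\Theta\mu^{-1}\,\mathcal N\{\chi(\Theta+|h|)+|Dh|\}.$$
These bounds involve only $o$ and the first sample, which is independent of $O_i'$. By Lemma 1 and the Schwarz inequality,
$$\int(|Dh|+\chi|h|)\,d\nu\lesssim[h],\qquad \int|h\,Dh|\,d\nu\lesssim[h]^2 .$$
Inserting these estimates in (4.3), and using $\Theta\ge1$, we obtain
$$E(WF)\lesssim E\big[W\{\varepsilon_1(\sqrt F+F)+\mu^{-1}(1+\sqrt F)\}\big]\lesssim(\alpha+\beta)E(WF)+\frac{EW}{\alpha\mu}.$$
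In the last step we used $\sqrt F/\mu\le\alpha F+1/(\alpha\mu^2)$ and $\mu\gtrsim1$. Negligible terms have been absorbed in $EW/\mu$.

A small $\alpha$ now gives the first claim. That claim implies $E\{W\operatorname{ind}(F>2c_3/\mu)\}\le EW/2$, from which the second follows. ∎

**Consequences in the line case.** Here $\beta\log n\to0$. For $r=d$ this is Condition 4, and for $r=d-1$ we have $1/\beta=\mu\sqrt K\gtrsim n^{1/(2d)}$. By Lemma 4,
$$P(F\ge y)\le2\exp\{-\alpha(y-2c_3/\mu)/(A\beta)\},\qquad 0<y\le A .$$
Take a union bound over the $K^M$ cells and use Lemma 1(iv). If $r=d$, then $\mu\to\infty$, and a small constant $y$ gives $\|h\|_*\le\Theta/2$. If $r=d-1$, a large constant $y=A$ gives $\|h\|_*\lesssim\Theta$, while $\vartheta\to0$. In either case there is an event $\mathcal F\subset\mathcal E$, whose complement has negligible probability, on which
$$\Theta=1\quad\text{and}\quad\|h\|_*\lesssim1. \tag{4.4}$$

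**Consequences in the point case.** Suppose that $\mu\to\infty$, and take $A=1$. Then $EW\lesssim1$, $E(WF)\lesssim1/\mu$ and $W\ge\alpha\mu(F\wedge1)$. On $\mathcal F$ we have $\sup_\Delta h^2\lesssim F$. Hence, uniformly in $z$ and $\Delta$,
$$Eh(z)^2\lesssim\mu^{-1},\qquad E\{h(z)^2(h(z)^2\wedge1)\}\lesssim\mu^{-2}, \tag{4.5}$$
$$P\big(\mathcal F,\ \sup_\Delta|h|>y\big)\lesssim\exp(-c\mu y^2),\qquad 0<y\le1. \tag{4.6}$$

### Proof of (i)

Sum (4.6) over the $K^{M+1}$ cells, with $y$ a large multiple of $\sqrt{\mu^{-1}\log K}$. For large $c_1$ this gives the rate, and it shows that $\|\hat\phi\|_\infty<L$ with probability tending to one. Then $\hat\phi$ is a stationary point of $\ell$, which is strictly concave on $\mathcal E$.

### Proof of (ii)

Choose $s\in\mathcal A$ with $|s|=d$, and choose order $K^d$ B-splines in $G_s$ with disjoint supports. Let $p_{ij}$ be the probability that subject $i$ is observed to fail in the $j$th support. These probabilities are bounded away from one, and $\sum_ip_{ij}\lesssim\mu$. So the $j$th support contains no failure with probability at least $e^{-c\mu}$.

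These events are pairwise negatively correlated, because $1-p_{ij}-p_{ik}\le(1-p_{ij})(1-p_{ik})$. For small $c_2$ their probabilities have a divergent sum. By Chebyshev's inequality, one of them occurs with probability tending to one. If $B$ is the corresponding B-spline, then on $\mathcal E$ we have $\ell(g-B)>\ell(g)$ for every $g\in G$.

## 5 Proof of Theorem 3

Fix $z=(t,x)$, and set $\Gamma(\eta)=\int_0^t(\lambda^*\eta)(u,x)\,du$. Define $k_z,a\in G$ by $\langle k_z,g\rangle=g(z)$ and $\langle a,g\rangle=\Gamma(g)$ for $g\in G$. Then
$$\|k_z\|^2\asymp K^d,\qquad \|a\|^2\asymp K^r\quad(t>0). \tag{5.1}$$
The upper bounds follow from (3.2). For the lower bounds, test against a B-spline $B_{s,j}$ with $B_{s,j}(z)\ge(m+1)^{-d}$. Take $|s|=d$ for $k_z$, and take for $s$ a set of $r$ covariates for $a$.

Apply Lemma 2 to $k_z$ in the point case and to $a$ in the line case. With Lemma 1(i) and the Schwarz inequality, this gives
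$$\int|k_z|\,d\nu\lesssim1,\qquad \int|a|_{x'}\,Q(dx')\lesssim1. \tag{5.2}$$
The ASDs of $\hat\phi,\hat\lambda,\hat H,\hat S,\hat f$ are $n^{-1/2}$ times
$$\|k_z\|,\qquad \lambda^*\|k_z\|,\qquad \|a\|,\qquad S^*\|a\|,\qquad f^*\|k_z-a\|,$$
respectively. For the rest of this section $\mu\to\infty$, and the bounds on remainders are uniform in $x$.

**Lemma 5** *Uniformly over nonrandom nonzero $v\in G$, the variable $\langle\xi,v\rangle$ has mean zero and variance $(1+O(\rho))\|v\|^2/n$. It is a sum of independent centered terms of size $O(K^{d/2}\|v\|/n)$, and $\sqrt n\langle\xi,v\rangle/\|v\|$ converges in distribution to $N(0,1)$.*

**Proof.** We have $\langle\xi,v\rangle=P_n\psi(0,v)$, which has mean zero by the equation for $\phi^*$. Write
$$\psi(O_i;0,v)=\Big\{\delta_iv(Y_i,X_i)-\int_0^{Y_i}v\lambda\Big\}+\int_0^{Y_i}v(\lambda-\lambda^*).$$
The term in braces is an integral with respect to the counting process martingale. It has mean zero and variance $E\int_0^{Y_i}v^2\lambda$ [Fleming and Harrington (1991), Chapter 2]. These variances average to $(1+O(\rho))\|v\|^2$, while the second moments of the last term average to $O(\rho^2\|v\|^2)$.

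The bound on the summands follows from (3.2). It is $O(\mu^{-1/2})$ times the standard deviation of the sum, so Lindeberg's condition holds. ∎

Set $\zeta=\exp_L(\phi^*+h)/\lambda^*-1$, which equals $\hat\lambda/\lambda^*-1$ on $\mathcal E$. Since $\|\phi^*\|_\infty\le L-c$,
$$|\zeta-h|\lesssim|h|(|h|\wedge1),\qquad |\zeta-h-h^2/2|\lesssim h^2(|h|\wedge1).$$
By (4.5) and the Schwarz inequality, uniformly on $\mathcal Z$,
$$E\zeta^2\lesssim\mu^{-1},\qquad E(\zeta-h)^2\lesssim\mu^{-2},\qquad E|\zeta-h-h^2/2|\lesssim\mu^{-3/2}. \tag{5.3}$$
On $\mathcal E$ the score equation reads
$$\langle\zeta,v\rangle=\langle\xi,v\rangle-R(v),\qquad R(v)=\int v\zeta\lambda^*\,d(\nu_n-\nu),\qquad v\in G. \tag{5.4}$$

**Lemma 6** *$ER(k_z)^2\lesssim\mu^{-2}$ and $ER(a)^2\lesssim\sigma^2/\mu$.*

**Proof.** Write $R(v)=(P_n-\bar P)\Phi$, where now $\Phi(o)=\int_0^y(v\zeta\lambda^*)(u,x')\,du$ for $o=(y,\delta,x')$. For $v=k_z$, set $\beta=1/\mu$ and $\gamma(x')=\int_0^1|v(u,x')|\,du$. For $v=a$, set $\beta=\vartheta/\mu=\sigma/\sqrt\mu$ and $\gamma(x')=|v|_{x'}$.

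By Lemma 3, $|\Phi'(o)-\Phi(o)|\lesssim\beta\gamma(x')$ for all $o$ whenever two samples in $\mathcal F$ differ in one observation. All variables are bounded by a power of $n$, so samples outside $\mathcal F$ contribute negligibly. By (5.2), (5.1) and (3.2), $\int\gamma\,dQ\lesssim1$ and $\gamma\lesssim K^d\lesssim n$. Hence the variables $\gamma_i=\gamma(X_i)+E\gamma(X_i)$ satisfy $E(n^{-1}\sum_i\gamma_i)^2\lesssim1$.

With superscripts as in Lemma 4, set
$$A_i=\Phi^i(O_i)-P_i\Phi^i,\qquad A_i^j=\Phi^{ij}(O_i)-P_i\Phi^{ij}\quad(j\ne i).$$
Then $|R(v)-n^{-1}\sum_iA_i|\lesssim\beta n^{-1}\sum_i\gamma_i$ and $|A_i-A_i^j|\lesssim\beta\gamma_i$.

Both $A_i$ and $A_i^j$ have conditional mean zero given everything except $O_i$, and $A_i^j$ does not involve $O_j$. Thus, for $i\ne j$,
$$E(A_iA_j)=E\{(A_i-A_i^j)(A_j-A_j^i)\}\lesssim\beta^2E(\gamma_i\gamma_j),$$
up to a negligible term. Also, by (5.3),
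$$\frac1n\sum_iEA_i^2\le E\bar P\Phi^2\lesssim\int v^2E\zeta^2\,d\nu\lesssim\|v\|^2/\mu .$$
It follows that $ER(v)^2\lesssim\beta^2+\|v\|^2/(n\mu)$. Now use (5.1). ∎

### Proof of (2.2)

Taking $v=k_z$ in (5.4) gives $h(z)-\xi(z)=-R(k_z)-\langle\zeta-h,k_z\rangle$ on $\mathcal E$. By Lemma 6, (5.2), (5.3) and Minkowski's inequality,
$$\sup_zE\{h(z)-\xi(z)\}^2\lesssim\mu^{-2}. \tag{5.5}$$

### Proof of (2.3)

Define a signed measure $\tau$ by $\int\eta\,d\tau=\Gamma(\eta)-\langle a,\eta\rangle=\Gamma(\eta-\Pi\eta)$. It annihilates $G$. By (5.2), (5.1) and (3.2),
$$|\tau|(\mathcal Z)\lesssim1,\qquad \int|g|\,d|\tau|\lesssim K^{r/2}\|g\|,\quad g\in G. \tag{5.6}$$
Since $b=\frac12\int V\,d\tau$ and $V\lesssim1/\mu$, we have $b=O(1/\mu)$. On $\mathcal E$, (5.4) gives
$$\hat H(t|x)-H^*(t|x)=\Gamma(\zeta)=\Gamma(\xi)-R(a)+\int(\zeta-h)\,d\tau. \tag{5.7}$$
By (5.3) and (5.5), $E|\zeta-h-\xi^2/2|\lesssim\mu^{-3/2}$ uniformly. The last term of (5.7) is therefore $\frac12\int\xi^2d\tau+O_p(\mu^{-3/2})$, and $\frac12\int\xi^2d\tau$ has mean $b$.

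To bound its variance, set $c_{z'}(z'')=\operatorname{cov}(\xi(z'),\xi(z''))$. By Lemma 5, $\xi(z')$ has variance $O(1/\mu)$ and summands of size $O(1/\mu)$. Its joint fourth cumulants are thus $O(\mu^{-3})$, and
$$\operatorname{cov}(\xi(z')^2,\xi(z'')^2)=2c_{z'}(z'')^2+O(\mu^{-3}).$$
The function $c_{z'}$ lies in $G$, and $\langle c_{z'},v\rangle=\operatorname{cov}(\xi(z'),\langle\xi,v\rangle)$. Lemma 5 therefore gives $\|c_{z'}\|\lesssim K^{d/2}/n$ and $\|c_{z'}\|_\infty\lesssim1/\mu$. By (5.6),
$$\operatorname{var}\int\xi^2d\tau\lesssim\mu^{-2}K^{(r-d)/2}+\mu^{-3}.$$
Together with Lemma 6, this proves (2.3).

### Proof of (i)

By (5.3) and (5.5), both $h(z)$ and $\zeta(z)$ equal $\langle\xi,k_z\rangle+O_p(1/\mu)$. Lemma 5 and (5.1) now give the claims for $\hat\phi$ and $\hat\lambda$. Similarly,
$$\hat f/f^*-1=(1+\zeta(z))e^{-\Gamma(\zeta)}-1=\langle\xi,k_z-a\rangle+O_p(1/\mu).$$
It remains to show that $\|k_z-a\|\gtrsim K^{d/2}$. Choose $s\in\mathcal A$ with $|s|=d$, containing $0$ if possible, and choose $B=B_{s,j}$ with $B(z)\ge(m+1)^{-d}$. Then $\langle k_z-a,B\rangle$ equals $B(z)-O(1/K)$ if $0\in s$, and $(1-H^*(t|x))B(z)$ otherwise. Since $\|B\|\lesssim K^{-d/2}$, the bound follows.

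### Proof of (ii)

By Lemma 5, $\Gamma(\xi)/\mathrm{ASD}$ converges in distribution to $N(0,1)$. The other terms of (2.3) are $o_p(\sigma)+O_p(1/\mu)$. If $r=d$, then $1/\mu=\sigma^2=o(\sigma)$. If $r=d-1$, then $1/(\mu\sigma)=(K^{d+1}/n)^{1/2}$. This settles two of the three cases.

If $r=0$, then $d=1$, and $\zeta-h$ depends on time alone. On such functions $\Gamma=\langle a_0,\cdot\rangle$, where
$$a_0(u)=\operatorname{ind}(u\le t)\Big/\int P(Y\ge u\mid x')\,Q(dx').$$
This function has bounded variation. The spline whose $j$th coefficient is a value of $a_0$ on the $j$th support is therefore within $O(1/K)$ of it in $L_1$. By (5.2) and the symmetry of its kernel, $\Pi$ is bounded on $L_1(\nu)$. Since $a=\Pi a_0$, we get $\int|a_0-a|\,d\nu\lesssim1/K$. By (5.3), the last term of (5.7) is $O_p(1/(K\mu))=O_p(1/n)=o_p(\sigma)$, as required.

The results for $\hat S$ follow from
$$\hat S/S^*-1=-(\hat H-H^*)(1+o_p(1)). \tag{5.8}$$

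### Proof of (iii)

Set $\hat\nu=\exp_L'(\hat\phi)\,\nu_n$. On $\mathcal E$, the norm of $L_2(\hat\nu)$ is equivalent on $G$ to $\|\cdot\|$. Given a nonrandom $v\in G$, let $\hat v\in G$ represent the functional $\langle v,\cdot\rangle$ in $L_2(\hat\nu)$. Then $\|\hat v\|\lesssim\|v\|$, and
$$\int\hat v^2d\hat\nu-\|v\|^2=\int v\hat v\lambda^*\,d(\nu-\nu_n)+\int v\hat v\,\{\lambda^*-\exp_L'(\hat\phi)\}\,d\nu_n .$$
The first term is $o_p(\|v\|^2)$ by (4.1). The second is $O(\|v\|(\int v^2h^2d\nu_n)^{1/2})$.

In the $i$th summand of $\int v^2h^2d\nu_n$, replace $h$ by $h^i$, which is independent of $O_i$. Lemma 3, (4.4) and (4.5) then give $E\int v^2h^2d\nu_n\lesssim\|v\|^2/\mu$. Thus $\int\hat v^2d\hat\nu=(1+o_p(1))\|v\|^2$, which proves the claim when the gradient is evaluated at $\theta^*$. If $\nu$ is used in place of $\nu_n$, the first term is absent and (4.5) applies directly.

Evaluating the gradient at $\hat\theta$ has two effects. It multiplies the scalar factors by $1+o_p(1)$, and it changes $\Gamma$ by a functional of norm $O(|h|_xK^{r/2})=o_p(K^{r/2})$. By (5.1) and the lower bound for $\|k_z-a\|$, the change in each of the five gradients is of smaller order than its norm. This completes the proof of Theorem 3.

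## 6 Proof of Theorem 4

### Proof of (i)

Pass to a subsequence along which $\mu\asymp1$. Condition 4 then forces $r=d-1$. Let $Z_n$ be the standardized $\hat\phi(z)$ or $\hat\lambda(z)$, computed from $h$. Its ASD is of order one by (5.1). Suppose that $Z_n$ converges in distribution to $N(0,1)$. We show that a few extra failures move $Z_n$ too far for it to have a normal tail.

Let $\mathcal A_d=\{s\in\mathcal A:|s|=d\}$, and fix $\varepsilon\in(0,1/2)$. For $s\in\mathcal A_d$, let $\Delta_s$ consist of the $z'\in\mathcal Z$ such that, for each $v\in s$, $z_v'$ lies in the same knot interval as $z_v$ and within $\varepsilon/K$ of it. The probability $p_s$ that a subject is observed to fail in $\Delta_s$ is of order $1/n$.

Fix an integer $N$, and put $N_0=N|\mathcal A_d|$. Form a second sample by replacing the first $N_0$ observations with independent ones. For each $s\in\mathcal A_d$, let $N$ of the new observations be conditioned on an observed failure in $\Delta_s$, and call their failure points $z_{s,1},\dots,z_{s,N}$.

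Under this conditioning, the coordinates outside $s$ have bounded densities. So, with probability tending to one, for all $s'\ne s$ in $\mathcal A_d$ the points $z_{s,l}$ project into distinct cells of $[0,1]^{s'}$. For $g\in G$, (3.1) and the equivalence of norms on polynomials then give
$$|g_s(z_{s,l})-g_s(z)|\lesssim\varepsilon K^{d/2}\|g\|,\qquad \sum_l|g_{s'}(z_{s,l})|\lesssim\sqrt N\,K^{d/2}\|g\| .$$
Components of order less than $d$ are uniformly $O(K^{(d-1)/2}\|g\|)$. Hence, for large $n$,
$$\sum_{s,l}g(z_{s,l})=N\big\{g(z)+O(\varepsilon+N^{-1/2})K^{d/2}\|g\|\big\}. \tag{6.1}$$

Let $\mathcal C$ be the event that the $N_0$ original observations are all censored. Then $P(\mathcal C)\ge\pi^{N_0}$, where $\pi=\inf_xS(1|x)>0$. With probability tending to one, the first sample lies in $\mathcal F$. So too the second lies in $\mathcal E$, by (4.1) with $\varepsilon=1/4$, because the replacements change the form there by $O(N\sigma^2)$.

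Identity (4.2) holds for these two samples. By (4.4), the time integrals in its right side contribute $O(N\|g\|_*/n)=o(K^{d/2}\|g\|/n)$. On $\mathcal C$, therefore, its right side is $1/n$ times an expression of the form (6.1).

Take $g$ to represent evaluation at $z$ in $L_2(w\nu_n')$. By (5.1) and the equivalence of norms, $g(z)\asymp K^d$ and $\|g\|\asymp K^{d/2}$. Fix $\varepsilon$ small. For all large $N$, we obtain $h'(z)-h(z)\gtrsim N$. Since $\exp_L'\ge e^{-L}$, for either statistic we have
$$Z_n'\ge Z_n+cN$$
on $\mathcal C$, apart from an event of vanishing probability. Here $c$ does not depend on $N$.

The assumed normal limit gives $\limsup P(Z_n<-c'\sqrt N)\le\pi^{N_0}/2$ for a large constant $c'$ that does not depend on $N$. Thus, for large $N$,
$$\liminf P(Z_n'\ge cN/2)\ge\pi^{N_0}/2. \tag{6.2}$$

The statistic is symmetric in the observations, so we may put the $N_0$ new ones in random positions. The second sample then has a density $\Xi$ with respect to the first. If $n_s$ is the number of observed failures in $\Delta_s$, then
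$$\Xi\le\frac{(\sum_sn_s)^{N_0}}{n(n-1)\cdots(n-N_0+1)\prod_sp_s^N}.$$
Since $p_s\asymp1/n$, we have $E\exp(\sum_sn_s)\lesssim1$, and hence $\limsup E\Xi^2\le\exp(O(N\log N))$. The Schwarz inequality gives $P(Z_n'\ge y)^2\le E\Xi^2\,P(Z_n\ge y)$. With (6.2), this yields
$$\pi^{2N_0}/4\le\exp\{O(N\log N)-c^2N^2/8\},$$
which is false for large $N$.

### Proof of (ii)

Fix $t>0$; constants may now depend on $t$. We first show that, for every $\varepsilon>0$,
$$\limsup_n\operatorname{meas}\{x:\mu|b(t|x)|\le\varepsilon\}\lesssim\varepsilon^{1/(2m)}. \tag{6.3}$$

Choose $s\in\mathcal A$ with $|s|=d$. Since $d\ge2$, it contains a covariate, say the first. Hold $x_2,\dots,x_M$ fixed, and let $x_1=(l-1+y)/K$ run through one knot interval, with $0\le y<1$. For $g\in G$, let $g^\sharp(u)$ be the coefficient of $y^m$ in $g(u,x)$.

The function $V(u,x)=E\xi(u,x)^2$ is a polynomial in $y$ of degree at most $2m$. By Lemma 5, its coefficient of $y^{2m}$ is
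$$\operatorname{var}\xi^\sharp(u)=\frac{1+O(\rho)}{n}\sup_{g\in G}\frac{g^\sharp(u)^2}{\|g\|^2}\gtrsim\frac1\mu .$$
To verify the inequality, take $g$ to be a product of univariate splines in the variables of $s$. In $x_1$, use the combination of $m+1$ B-splines that equals $y^m$ on the interval. In each other variable, use a B-spline that is at least $1/(m+1)$ at the corresponding coordinate of $(u,x)$. Then $g^\sharp(u)\gtrsim1$ and $\|g\|^2\lesssim K^{-d}$.

In contrast, $\Pi V$ has degree at most $m<2m$ in $y$. Both $V$ and $\Pi V$ are uniformly $O(1/\mu)$, the latter by Lemma 2. In (2.1), replace $\lambda^*(u|x)$ by the value of $\lambda(u|x)$ at $y=0$. By Theorem 1 and uniform continuity, this changes $b$ by $o(1/\mu)$, uniformly.

Thus $\mu b$ differs uniformly by $o(1)$ from a polynomial in $y$ of degree $2m$ whose leading coefficient is bounded below by a positive constant. Such a polynomial has absolute value at most $2\varepsilon$ only within distance $O(\varepsilon^{1/(2m)})$ of one of its complex roots. Summing over the intervals and integrating over $x_2,\dots,x_M$ proves (6.3).

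Now take a subsequence along which $K^{d+1}/n$ is bounded away from zero, so that $\sigma\lesssim1/\mu$. By (6.3) and Fatou's lemma, the set of $x$ for which $\mu b(t|x)\to0$ along this subsequence has measure zero. For any other $x$, there is a further subsequence along which $|b|\gtrsim1/\mu$. Along it, (2.3) gives
$$\frac{\hat H(t|x)-H^*(t|x)}{\mathrm{ASD}}=\frac{\Gamma(\xi)}{\mathrm{ASD}}+\frac{b(t|x)}{\mathrm{ASD}}\,(1+o_p(1)).$$
The first term converges in distribution to $N(0,1)$, and the nonrandom ratio $b/\mathrm{ASD}$ is bounded away from zero. So the left side does not converge to $N(0,1)$. By (5.8), neither does the standardized $\hat S(t|x)$.

Finally, suppose that $K^{d+1}/n\to\infty$. Then $\mathrm{SE}=O_p(\sigma)=o_p(1/\mu)$ and $\hat H-H^*=b+o_p(1/\mu)$, uniformly in $x$. The coverage probability therefore tends to zero uniformly on $\{x:\mu|b(t|x)|>\varepsilon\}$. Letting $\varepsilon\to0$ in (6.3) completes the proof of Theorem 4.

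## REFERENCES

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* **186** 345–366.

DE BOOR, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30** 765–771.

BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

CATTANEO, M. D., FENG, Y. and SHIGIDA, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

CATTANEO, M. D., JANSSON, M. and MA, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* **86** 1095–1122.

CHATTERJEE, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138** 305–321.

CHEN, X. and CHRISTENSEN, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

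COMBES, J. M. and THOMAS, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

FELDMAN, V. and VONDRÁK, J. (2018). Generalization bounds for uniformly stable algorithms. *Advances in Neural Information Processing Systems* **31**. arXiv:1812.09859.

FLEMING, T. R. and HARRINGTON, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley, New York.

HIABU, M., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. and NIELSEN, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. *J. Amer. Statist. Assoc.* **116** 1983–1993.

HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

HUANG, J. Z. and SU, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* **49** 3383–3407.

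KOOPERBERG, C., STONE, C. J. and TRUONG, Y. K. (1995a). Hazard regression. *J. Amer. Statist. Assoc.* **90** 78–94.

KOOPERBERG, C., STONE, C. J. and TRUONG, Y. K. (1995b). The $L_2$ rate of convergence for hazard regression. *Scand. J. Statist.* **22** 143–157.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

OWEN, A. B. (2001). *Empirical Likelihood.* Chapman & Hall/CRC, Boca Raton.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

QUENOUILLE, M. H. (1949). Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. Ser. B* **11** 68–84.

SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

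TRUONG, Y. K. and STONE, C. J. (1996). Asymptotics for hazard regression. Institute of Statistics Mimeo Series No. 2165, University of North Carolina.
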